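# The Neural Race Lottery: A Depth-to-Width Threshold for Abstraction in Gated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular networks should work on combinations of modules that they never saw in training. Saxe, Sodhani and Lewallen (2022) attribute this ability to a race that shared representations win. In their simulations, which gate two layers, training about 40% of the routes is enough. We determine how far this conclusion extends with depth. We study linear networks with $k$ gated layers of width $h$, trained by gradient flow from vanishing Gaussian initialization to copy a scalar along every route of a regular curriculum. As $k\to\infty$ with $h=o(k/\log k)$, the fraction of routes that can be safely withheld in the worst case is $\exp(-ck/h)$, where $1-o(1)\le c\le 1+\frac1{3h}+o(1)$. Below this threshold, every regular curriculum gives perfect zero-shot generalization with high probability. Just above it, an explicit curriculum leads with high probability to a local minimum with the wrong sign on every withheld route. For a fixed withheld fraction $\delta$ and fixed width, the success probability on this curriculum tends to $\delta$ itself as depth grows.

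## 1. Introduction

A network with $M$ alternative modules in each of $k$ layers has $M^k$ routes, and training will usually omit some of them. The Gated Deep Linear Network (GDLN) framework of Saxe et al. (2022) offers an account of why the omitted routes can still work. Weights used by many routes learn quickly, so a shared solution should fit the data before its competitors do. That account rests on an exact reduction from specially aligned initial weights, and on simulations from small random weights. In those simulations, sharing becomes reliable once roughly 40% of the routes are trained.

It is natural to hope for a general theorem of this kind, in which small random weights and a constant fraction of well-spread routes guarantee abstraction. We show that no such theorem holds at large depth, even for the simplest task. We also identify what replaces the constant: the tolerable withheld fraction is exponentially small in the ratio of depth to width.

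All of our results concern a scalar task, $k\ge3$ gated layers, regular curricula (defined in Section 2), and vanishing Gaussian initialization. Our contributions are as follows.

(i) We reduce success to a race between independent finishing times, and construct a curriculum on which losing this race is permanent at any prescribed width (Section 3).

(ii) We show that on this curriculum failure has positive probability already for $k=3$, and that the race becomes a fair lottery as $k\to\infty$ at fixed width (Section 4.1).

(iii) For $h=o(k/\log k)$, we prove upper and lower bounds on the tolerable withheld fraction whose exponents agree up to a factor $1+\frac1{3h}$. The threshold is therefore $e^{-(1+o(1))k/h}$ when $h$ also grows (Section 4.2).

## 2. Deep Routing Framework

Consider the GDLN with nodes $0,\dots,k$ and $M$ parallel edges, or *modules*, between consecutive nodes. The end nodes have one neuron each, and the others have $h$. Modules are indexed by a set $\mathcal M$, and module $x$ of layer $l$ has weight matrix $W_l(x)$.

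A *route* $x=(x_1,\dots,x_k)$ opens one gate per layer. It multiplies the input by the gain
$$f(x)=W_k(x_k)\cdots W_1(x_1).$$
For $k=3$, this is the routing network of Saxe et al. with scalar domains and with the middle layer gated too.

The task is to copy a scalar input of unit variance, so the correct gain is 1 on every route. One hidden neuron per layer suffices to solve it.

A *curriculum* is a set $S\subseteq\mathcal M^k$ of trained routes. It is *regular* if, however the modules in $k-1$ of the layers are fixed, exactly $K\ge1$ choices in the remaining layer give a trained route. This extends the design of Saxe et al., in which each domain is trained with $K$ partners. The *withheld fraction* is $\delta=1-K/M$.

Let $\mathbb E_x$ denote the uniform average, and put $\langle f,g\rangle=\mathbb E_x[fg]$ and $\|f\|^2=\langle f,f\rangle$. The loss and the norm on parameters $\theta$ are
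$$L(\theta)=\tfrac12\langle 1_S,(1-f)^2\rangle,\qquad |\theta|^2=\sum_l\mathbb E_x\|W_l(x)\|_F^2 .$$
We run $\dot\theta=-\nabla L(\theta)$ from $\varepsilon\theta_0$, where $\theta_0$ is standard Gaussian for this norm. Up to the units of time and of $\varepsilon$, this is ordinary gradient flow from i.i.d. Gaussian weights. We distinguish two outcomes.

- The draw $\theta_0$ **succeeds** if, for all small $\varepsilon$, the flow converges to zero loss, and the limiting gain tends to 1 on every route as $\varepsilon\to0$.
- The draw $\theta_0$ is **trapped** if, for all small $\varepsilon$, the flow converges, the limiting gain has modulus $\delta/(1-\delta)$ on every route, and it is negative on every withheld route.

When $\delta$ is small, a trapped network has learned almost nothing, even on its training routes.

## 3. Gradient Flow Dynamics and Reduction to a Race

Write $L=L(0)-N+Q$, where $N=\langle1_S,f\rangle$ has degree $k$ and $Q=\frac12\langle1_S,f^2\rangle$ has degree $2k$. Near the origin, training follows the gradient of $N$.

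Split each layer into its mean $X_l=\mathbb E_xW_l(x)$ and the remainder $Y_l=W_l-X_l$. By regularity, $\Upsilon=1_S-(1-\delta)$ averages to zero over each single coordinate. Hence
$$N=(1-\delta)X_k\cdots X_1+R(Y),\qquad R(Y)=\mathbb E_x\big[\Upsilon(x)\,Y_k(x_k)\cdots Y_1(x_1)\big].\tag{1}$$
The two terms depend on orthogonal sets of coordinates, which are independent at initialization.

For a multilinear form $P$ of degree $k$, define the *finishing time* $T_P\in(0,\infty]$ as the blow-up time of the ascent $\dot z=\nabla P(z)$. Unless stated otherwise, the ascent starts from the corresponding coordinates of $\theta_0$. A *chain* is a scalar-valued matrix product $c\,Z_k\cdots Z_1$ with $c\ne0$. The first term of (1) is the *shared chain*, and we write $T_{\rm sh}$ for its finishing time.

**Proposition 1.** *For every regular curriculum, if $T_{\rm sh}<T_R$, then $\theta_0$ succeeds.*

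The proof is in Appendix B. A converse needs more, because a wide network might learn a wrong feature first and then use its spare neurons to recover. We next construct a curriculum that prevents this.

### 3.1 Exact reduction for a checksum curriculum

Let $q\ge\max(h,4)$ be a power of two, and let $H$ be a set of $h$ elements of the field $\mathbb F_q$. Take $\mathcal M=H\times\mathbb F_q\times\mathbb F_q$ and write $x_l=(a_l,b_l,c_l)$. The *checksum curriculum* withholds the routes on which
$$\sigma(x)=a_1b_2+a_2b_3+c_1+\dots+c_k$$
vanishes. Since each $c_l$ enters additively, this curriculum is regular with $\delta=1/q$.

For an additive character $\chi:\mathbb F_q\to\{\pm1\}$, put $\Phi_\chi=\chi\circ\sigma$. Then
$$1_S=1-\delta-\delta\sum_{\chi\ne1}\Phi_\chi.\tag{2}$$
For $\chi\neq1$, define the matrices $\phi^\chi_l(a,b,c)=\chi(c)\,\mathsf u_l\mathsf v_l^{\top}$, where

- $\mathsf u_l=(\sqrt h\,1_{a=\alpha})_{\alpha\in H}$ for $l\in\{1,2\}$, and $\mathsf u_l=1$ otherwise;
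- $\mathsf v_l=(\chi(\alpha b))_{\alpha\in H}$ for $l\in\{2,3\}$, and $\mathsf v_l=1$ otherwise.

Multiplying gives $\phi_k^\chi(x_k)\cdots\phi_1^\chi(x_1)=h\Phi_\chi(x)$. For each $l$, the entries of all the $\phi_l^\chi$, together with the constant 1, are orthonormal functions on $\mathcal M$. The entries of $X_l$ and of
$$Z_l^\chi=\mathbb E_x[\phi_l^\chi(x)\otimes W_l(x)]$$
are therefore part of an orthonormal coordinate system for $\theta$. In these coordinates,
$$N=(1-\delta)X_k\cdots X_1-\frac\delta h\sum_{\chi\ne1}Z_k^\chi\cdots Z_1^\chi .\tag{3}$$
So the shared chain races $q-1$ independent *rival chains*. Each rival has two hidden layers of width $h^2$ and $k-3$ of width $h$.

**Proposition 2.** *For the checksum curriculum, the following holds almost surely. The $q$ finishing times in (3) are finite and distinct, and if the smallest belongs to a rival, then $\theta_0$ is trapped.*

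The proof is in Appendix C, and its idea is as follows. A winning chain selects one direction in each of its hidden layers. For a rival, the first two directions lie in $\mathbb R^h\otimes\mathbb R^h$, and a random such direction is a matrix of full rank. A single winning mode therefore occupies all $h$ neurons in two layers of the actual network, and the shared solution has no room to grow.

## 4. Consequences for Generalization

We now compute who wins. The proofs are in Appendix D.

### 4.1 The race becomes a lottery

**Theorem 3.** *Fix $h\ge1$ and a power of two $q\ge\max(h,4)$, and use the checksum curriculum. For every $k\ge3$, almost every $\theta_0$ either succeeds or is trapped, and both outcomes have positive probability. Moreover,*
$$\lim_{k\to\infty}\Pr(\theta_0\text{ succeeds})=\frac1q=\delta .$$

For example, take width 64 and $q=128$. More than 99% of the routes are trained, yet a sufficiently deep network succeeds with probability below 1%. The shared chain has the largest coefficient in (3), but only by a constant factor. The initial values of the chains fluctuate by factors $e^{\Theta(\sqrt k)}$, which eventually overwhelms this advantage.

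### 4.2 The depth-to-width threshold

**Theorem 4.** *Fix $\eta\in(0,1)$. Let $k\to\infty$, with $h=h(k)\ge1$ and $h\log k=o(k)$.*

*(a) Uniformly over all $M$ and all regular curricula with*
$$\delta\le\exp\Big(-(1+\eta)\Big(1+\frac1{3h}\Big)\frac kh\Big),$$
*the probability that $\theta_0$ succeeds tends to 1.*

*(b) There are regular curricula with*
$$0<\delta\le\exp\Big(-(1-\eta)\frac kh\Big)$$
*for which the probability that $\theta_0$ is trapped tends to 1.*

The exponent has a simple origin. The shared chain is a single product of Gaussian matrices, and its typical size is smaller than its root mean square by a factor of about $e^{-k/2h}$. The root mean square of the remainder $R$ is smaller by a factor of about $\sqrt\delta$. The threshold lies where these two handicaps are equal.

### 4.3 Role of initialization

The failure is not caused by ambiguous data. When $\delta<1/2$, any two modules of a layer have a common trained completion. A width-one network that fits $S$ must then give them equal weights, and so it is correct on every route.

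Nor is the failure visible from aligned initial weights. Suppose all modules of layer $l$ start at $w\,\xi_l\xi_{l-1}^\top$, with $w>0$, unit vectors $\xi_l$, and $\xi_0=\xi_k=1$. Then the dynamics reduce to one scalar equation, as in Saxe et al., and every regular curriculum is learned perfectly (Eqn. 6). Theorem 4 locates the point at which this reduction stops predicting the outcome from small random weights.

Our limits are taken in the order $t\to\infty$, $\varepsilon\to0$, $k\to\infty$. We do not bound how small $\varepsilon$ must be. We also make no claim about the architecture with two gated layers that Saxe et al. simulate.

## 5. Related Work

**Pathway races.** The framework, the routing task and the question come from Saxe et al. (2022). Jarvis et al. (2025a) apply the reduction to ReLU networks. Shi et al. (2022) and Jarvis et al. (2025b) show that initialization can decide which of several parallel pathways learns a feature, and Kim and Lee (2026) show that large steps can undo this specialization. In our setting the competitors are created by the withheld routes, and the winner decides whether the task is learned at all.

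**Depth and width.** The ratio of depth to width governs the fluctuations of random matrix products (Hanin and Nica, 2020). The closest lower bounds are due to Shamir (2019), for width one, and Hu et al. (2020), for width $O(k^{1-c})$. They show that ungated linear networks train very slowly from Gaussian weights. We borrow from them the gap between typical and average products, and the expansion around the initial weights. Their bounds concern training time. Here the failure persists for infinite time, and it is absent when every route is trained.

**Escape from the origin.** Approximating early training by the ascent of a homogeneous form is an established method (Li et al., 2021; Jacot et al., 2021; Kumar and Haupt, 2025). Lemma B.1 is a version suited to non-isolated maximizers. It uses the conservation laws of Arora et al. (2018) to obtain alignment, following Ji and Telgarsky (2019). That the starting point selects among orthogonal components is also familiar from tensor power iteration (Anandkumar et al., 2014).

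**Tensor completion.** Our loss is tensor-train completion of a rank-one tensor. Cai et al. (2021) give recovery guarantees for this format from a designed initialization. Spurious local minima are known for matrix completion (Yalcin et al., 2022), overparameterized tensor rings (Chen et al., 2020) and third-order tree networks (Furman et al., 2026). Our minima exist at any prescribed width for a rank-one target, and we determine when random initialization reaches them. We know of no earlier two-sided threshold of this kind.

## 6. Conclusion

In deep gated networks, the advantage that sharing confers must compete with the randomness of the initial weights. For a scalar task, regular curricula and vanishing Gaussian initialization, we have located the worst-case balance at a withheld fraction of about $e^{-k/h}$. In particular, no fixed trained fraction below one guarantees abstraction when $h=o(k/\log k)$. The exact constant at fixed width remains open, as do vector-valued tasks and randomly chosen curricula.

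## Appendix A. Finishing times

**Lemma A.1.** *Let $P$ be a form on $\mathbb R^m$ that is linear in each of $k\ge3$ blocks of variables, and start its ascent at $z$.*

*(i) If $P(z)>0$, then $T_P\le|z|^2/(3P(z))$.*

*(ii) For every $\rho>0$, $\;T_P\ge\rho^2\big/\big(2\sup_{|z'-z|\le\rho}|P(z')|\big)$.*

*(iii) If $z$ is standard Gaussian, $\nu>0$ and $\beta\ge2$, then*
$$\Pr(T_P>\beta^3/\nu)\le e^{1/\beta}\Pr(|P(z)|\le\nu)+m/\beta .$$

*Proof.* Along the ascent $z_t$, we have $\frac d{dt}P=|\nabla P|^2$ and $\frac d{dt}|z_t|^2=2kP$.

(i) By Euler's identity and Cauchy–Schwarz, $k|P|\le|z_t||\nabla P|$. Hence $P/|z_t|^k$ is nondecreasing, and
$$\tfrac d{dt}|z_t|^{2-k}\le-k(k-2)P(z)/|z|^k.$$
The claim follows because $k(k-2)\ge3$.

(ii) If the trajectory first leaves the ball at time $t$, then $\rho^2\le t\int_0^t|\dot z|^2=t\,(P(z_t)-P(z))$.

(iii) Put $t=\beta/(k\nu)$ and $\nu_0=\nu/\beta^2$. Discard the event $|z|^2>\beta$, which has probability at most $m/\beta$. For $s\le t$, as long as $P\le\nu_0$, we have $|z_s|^2\le|z|^2+2/\beta$. In particular, the trajectory cannot blow up in this period.

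If $P\ge\nu_0$ at some time in $[0,t]$, apply (i) at the first such time. This gives
$$T_P\le t+(\beta+1)/(3\nu_0)\le\beta^3/\nu.$$

Let $\mathcal A$ be the set of remaining starting points. For $z\in\mathcal A$ we have $P(z_t)\ge-\nu$. Otherwise, monotonicity of $P$ would give $|z_t|^2<\beta-2k\nu t<0$. So the time-$t$ map sends $\mathcal A$ injectively into $\{|P|\le\nu\}$.

This map preserves volume, because a multilinear form is harmonic. Also, the Gaussian density at $z\in\mathcal A$ is at most $e^{1/\beta}$ times the density at $z_t$. Therefore $\Pr(\mathcal A)\le e^{1/\beta}\Pr(|P|\le\nu)$. ∎

Letting $\nu\to0$ and $\beta\to\infty$ shows that $T_P<\infty$ almost surely whenever $P\not\equiv0$. By homogeneity, $T_P(z)=|z|^{2-k}T_P(z/|z|)$. The radius and direction of a Gaussian vector are independent, so $T_P$ has a positive density on $(0,\infty)$.

**Lemma A.2.** *Let $P$ be a chain with all widths at most $k^2$, started at a standard Gaussian $z$. For every $t>0$,*
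$$\Pr\big(|P(z)|<k^{-28}/t\big)-\tfrac2k\;\le\;\Pr(T_P>t)\;\le\;\Pr\big(|P(z)|\le k^{18}/t\big)+\tfrac2k .$$

*Proof.* The upper bound is Lemma A.1(iii) with $m\le k^5$ and $\beta=k^6$.

For the lower bound, we use operator norms. Let $U$ and $V$ be the products over two adjacent intervals of layers. Then $\|UV\|\ge\|U\|\|V\||u^\top v|$, where $u$ is a top right singular vector of $U$ and $v$ is a top left singular vector of $V$.

Up to sign, $v$ is uniform on the unit sphere of some $\mathbb R^n$ with $n\le k^2$, and it is independent of $u$. Thus $\Pr(|u^\top v|<k^{-5})\le k^{-5}\sqrt n\le k^{-4}$. There are at most $k^3$ pairs of adjacent intervals. Also, $\Pr(\|Z_l\|<k^{-2})\le k^{-2}$ for each $l$. So with probability at least $1-2/k$,
$$\|U\|\|V\|\le k^5\|UV\|\ \text{ for all such pairs},\qquad \|Z_l\|\ge k^{-2}\ \text{ for all } l.$$

On this event, perturb each factor by at most $\rho=k^{-13}$ and expand the product. Consider a term containing $j$ perturbations. Bound each perturbation by $\rho k^2\|Z_l\|$, and then rejoin the product at its at most $2j$ cuts. The term is at most $(\rho k^{12})^j|P(z)|=k^{-j}|P(z)|$.

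Summing the terms gives $|P|\le(1+1/k)^k|P(z)|\le3|P(z)|$ on the ball. Lemma A.1(ii) now yields $T_P\ge k^{-28}/|P(z)|$. ∎

## Appendix B. From the race to the end of training

We use the following consequence of the gradient inequality for real-analytic functions (Łojasiewicz, 1984; Absil and Kurdyka, 2006).

**Fact.** Every bounded gradient trajectory of a real-analytic function $L$ converges to a critical point. If $\theta_*$ is a local minimum and $\mathcal U$ is a neighborhood of it, then every trajectory starting close enough to $\theta_*$ converges to a point of $\mathcal U$ with loss $L(\theta_*)$.

**Lemma B.1.** *Suppose that $N=P(Z)+P'(Z')$ in orthonormal coordinates $\theta=(Z,Z')$, where $P=cZ_k\cdots Z_1$ is a chain, and that $T_P<T_{P'}$ at $\theta_0$.*

*(i) The ascent of $N$ from $\theta_0$ converges in direction to a point $\xi$ with $Z'=0$ and $Z_l=k^{-1/2}\xi_l\xi_{l-1}^\top$. Here the $\xi_l$ are unit vectors, $\xi_0=1$ and $\xi_k=\operatorname{sign}c$.*

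*(ii) Let $E$ be a linear subspace with $\xi\in E$ and $\nabla L(E)\subseteq E$. Suppose that training converges to a local minimum of $L$ from every point $ru\in E$ with $r>0$ and $|u-\xi|$ small enough. Then every sequence $\varepsilon\to0$ has a subsequence along which training from $\varepsilon\theta_0$ converges, and the limits tend to one such minimum $\theta_*$ and have loss $L(\theta_*)$.*

*Proof.* Write $\theta=ru$ with $|u|=1$, and change time by $ds=r^{k-2}dt$. Training becomes
$$u'=F(u)+r^kG(u),\qquad(\log r)'=kN(u)-2kr^kQ(u),\tag{4}$$
where $F(u)=\nabla N(u)-kN(u)u$ and $G(u)=2kQ(u)u-\nabla Q(u)$. The ascent of $N$ obeys (4) with $Q=0$. Call its direction $v(s)$ and its radius $\bar r(s)$. Constants below may depend on $\theta_0$, but not on $\varepsilon$.

*Step 1: the ascent.* As time approaches $T_P$, the coordinates $Z'$ stay bounded while $\bar r\to\infty$. Since $(\log\bar r)'$ is bounded, $s$ ranges over $[0,\infty)$.

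The matrices $Z_{l+1}^\top Z_{l+1}-Z_lZ_l^\top$ are conserved. Taking traces gives $\|Z_l\|_F^2=\bar r^2/k+O(1)$. Downward induction on $l$ gives
$$(Z_k\cdots Z_{l+1})^\top(Z_k\cdots Z_{l+1})=(Z_lZ_l^\top)^{k-l}+O(\bar r^{\,2(k-l)-2}).$$
Since $Z_1$ is a vector, it follows that $(Z_k\cdots Z_1)^2=|Z_1|^{2k}+O(\bar r^{\,2k-2})$.

The form $P$ is eventually positive, because it is nondecreasing and $|Z|$ is unbounded. Therefore
$$N(v)=N_*+O(\bar r^{-2}),\qquad N_*=|c|k^{-k/2}.$$
By (4), $\bar r$ grows exponentially in $s$. Hence $\int_s^\infty|v'|^2=N_*-N(v(s))$ decays exponentially. Cauchy–Schwarz on unit intervals shows that $v$ has a limit $\xi$, and that $A(s)=|v(s)-\xi|$ decays exponentially.

At $\xi$ we have $Z'=0$ and $Z_{l+1}^\top Z_{l+1}=Z_lZ_l^\top$. Starting from the vector $Z_1$, this forces the form stated in (i).

*Step 2: a one-sided bound.* By submultiplicativity and the AM–GM inequality, $\xi$ maximizes $P$ on the unit sphere. The form $P'$ vanishes at $\xi$ to order $k\ge3$. So the quadratic form of the Jacobian of $F$ at $\xi$ is nonpositive on $\xi^\perp$.

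For unit vectors $u,w$, put $\omega=|u-\xi|+|w-\xi|$. Linearizing $F(u)-F(w)$ at $\xi$ incurs an error $O(\omega|u-w|)$. Since $u-w\perp u+w$, the component of $u-w$ along $\xi$ is also $O(\omega|u-w|)$. Hence
$$(u-w)\cdot(F(u)-F(w))\le C\,\omega\,|u-w|^2.\tag{5}$$

*Step 3: training follows the ascent.* Let $(r,u)$ solve (4) from $\varepsilon\theta_0$, and put $D=|u-v|$. Then $D(0)=0$, and (5) gives
$$D'\le C(2A+D)D+Cr^k.$$
Consider the maximal initial interval on which $r\le r_1$ and $D\le C_0r^k$, where $r_1$ is small depending on $C_0$.

On this interval, $(\log r)'\ge kN_*/2-CA$. Since $A$ is integrable, we get $\int_0^sr^k\le C_1r(s)^k$, and thus $\int_0^s D\le1$ for small $r_1$. Grönwall's inequality then gives $D\le C_2r^k$. Neither $C_1$ nor $C_2$ depends on $C_0$ or $r_1$.

Choose $C_0=2C_2$. The interval then ends at a finite time $s_1$ with $r(s_1)=r_1$. As $\varepsilon\to0$, we have $s_1\to\infty$, so $\limsup|u(s_1)-\xi|\le C_0r_1^k$.

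*Step 4: training approaches $E$.* Let $D_E$ be the distance from $u$ to the unit sphere of $E$, attained at $w$. Then $|w-\xi|\le2|u-\xi|$. Because $\nabla L(E)\subseteq E$, the field $F+r^kG$ is tangent to that sphere. Comparing $u$ with the solution through $w$, (5) bounds the upper right derivative of $D_E$ by $C(A+D+r^k)D_E$.

The coefficient has bounded integral on $[0,s_1]$. So for every fixed $s_0$ and all small $\varepsilon$,
$$D_E(s_1)\le C_3D_E(s_0)\le C_3\big(A(s_0)+D(s_0)\big).$$
We have $D(s_0)\to0$ as $\varepsilon\to0$, and $s_0$ is arbitrary. Hence $D_E(s_1)\to0$.

*Step 5: conclusion.* Fix a small $r_1$. Along a subsequence, $r_1u(s_1)$ converges to a point of $E$ from which training tends to a local minimum $\theta_*$. Continuous dependence over finite times, followed by the Fact, proves (ii). ∎

**Proof of Proposition 1.** Apply Lemma B.1 to (1), with $E$ the line through $\xi$. On this line, $W_l(x)=w\,\xi_l\xi_{l-1}^\top$ for every $x$, and $f\equiv w^k$. Every module is trained on a fraction $1-\delta$ of its routes. So the line is invariant, and
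$$\dot w=(1-\delta)w^{k-1}(1-w^k).\tag{6}$$
From any $w>0$ we have $w\to1$, which is a global minimum with $f\equiv1$. Thus every sequence $\varepsilon\to0$ has a subsequence with zero limiting loss and with limiting gains tending to 1. This is equivalent to success. ∎

## Appendix C. The trap

We prove Proposition 2. By Appendix A, the $q$ finishing times are independent, finite and have densities, so they are almost surely distinct.

Each chain has a limit direction, by Lemma B.1(i) applied to that chain alone. Its initial law and its ascent are invariant under $(Z_l,Z_{l+1})\mapsto(OZ_l,Z_{l+1}O^\top)$ for orthogonal $O$. Hence each hidden vector $\xi_l$ is uniform on its sphere. Almost surely, then, the vectors $\xi_1,\xi_2\in\mathbb R^h\otimes\mathbb R^h$ of every rival have rank $h$. Assume this, and suppose that rival $\chi$ finishes first.

**The loss near the winning mode.** Put $f_*=-\frac\delta{1-\delta}\Phi_\chi$. By (2), there is a constant $L_*$ such that
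$$L=L_*+\frac{1-\delta}2\|f-f_*\|^2+J,\qquad J=-\langle1_S+\delta\Phi_\chi,f\rangle-\frac\delta2\sum_{\chi'\ne1}\langle\Phi_{\chi'},f^2\rangle.\tag{7}$$
Let $\Pi$ be the orthogonal projection of functions on $\mathcal M$ onto those of the form $\chi(c)g(a,b)$. Put $\Delta_l=|W_l-\Pi W_l|$.

If $\Delta_l=0$ for even one $l$, then $f$ depends on $c_l$ only through a factor $\chi(c_l)$. The function $1_S+\delta\Phi_\chi$ contains no $\Phi_\chi$ term, and $f^2$ does not depend on $c_l$. Averaging over $c_l$ therefore gives $J=0$.

It follows that every monomial of the polynomial $J$ contains a coordinate from each block $W_l-\Pi W_l$. On bounded sets,
$$|J|\le C\Delta_1\Delta_2\cdots\Delta_k.\tag{8}$$

**An invariant subspace.** Take singular value decompositions
$$\xi_l=\sum_i\mu_{li}\,p_{li}\otimes w_{li},\qquad \mu_{li}>0.$$
For $l=1,2$, the $p_{li}$ and the $w_{li}$ are orthonormal bases of $\mathbb R^h$. For every other $l$, there is a single term, with $p_{l1}=1$ and $w_{l1}=\xi_l$. In particular, $w_{01}=1$ and $w_{k1}=-1$.

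For each $l$, the functions $\varphi^l_{ij}=p_{li}^\top\phi_l^\chi\,p_{l-1,j}$ are orthonormal. Let $E$ consist of the weights
$$W_l(x)=\sum_{i,j}B^l_{ij}\,\varphi^l_{ij}(x)\,w_{li}w_{l-1,j}^\top .$$
Equivalently, $Z_l^\chi=\sum_{i,j}B^l_{ij}(p_{li}\otimes w_{li})(p_{l-1,j}\otimes w_{l-1,j})^\top$, and all other coordinates vanish. The $B^l_{ij}$ are orthonormal coordinates on $E$. The point $\xi$ lies in $E$, with positive coordinates $k^{-1/2}\mu_{li}\mu_{l-1,j}$.

To see that $\nabla L(E)\subseteq E$, consider the terms of (7) in turn.

- All $\Delta_l$ vanish on $E$, so $\nabla J=0$ there by (8).
- The $l$-th block of the gradient of $h\langle\Phi_\chi,f\rangle=Z_k^\chi\cdots Z_1^\chi$ is an outer product. Its factors lie in the spans of the $p_{li}\otimes w_{li}$ and of the $p_{l-1,j}\otimes w_{l-1,j}$, as required.
- The $l$-th block of the gradient of $\frac12\|f\|^2$ is $\Gamma_l^+W_l\Gamma_l^-$, where
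$$\Gamma_l^+=\mathbb E_x\big[(W_k\cdots W_{l+1})^\top(W_k\cdots W_{l+1})\big],\qquad \Gamma_l^-=\mathbb E_x\big[(W_{l-1}\cdots W_1)(W_{l-1}\cdots W_1)^\top\big].$$
By orthonormality, these are combinations of the $w_{li}w_{li}^\top$ and of the $w_{l-1,j}w_{l-1,j}^\top$ respectively. So this block has the required form too.

When all the $B^l_{ij}$ are positive, so are the coefficients in these last two combinations.

**Dynamics on the subspace.** View the $B^l_{ij}$ as edge weights $B_e$ of a layered graph with $h^2$ paths $\pi$. Write $B_\pi$ and $\varphi_\pi$ for products along a path. The $\varphi_\pi$ are orthonormal, and
$$f=-\sum_\pi B_\pi\varphi_\pi,\qquad h\Phi_\chi=\sum_\pi\varphi_\pi.$$
With $\tau=\delta/(h(1-\delta))$, the loss on $E$ is $L_*+\frac{1-\delta}2\sum_\pi(B_\pi-\tau)^2$. Hence
$$\dot B_e=(1-\delta)\sum_{\pi\ni e}B_{\pi\setminus e}(\tau-B_\pi).\tag{9}$$
This has the form of the reduction of Saxe et al., applied to the wrong target $f_*$.

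Start (9) with positive coordinates. They stay positive, since $\dot B_e\ge-B_e\sum_{\pi\ni e} B_{\pi\setminus e}^2$. Consider the entropy
$$V=\sum_eB_e^2\big(\log(B_e/\tau^{1/k})-\tfrac12\big),$$
which is of the type used by Horn and Jackson (1972). It satisfies
$$\dot V=2(1-\delta)\sum_\pi B_\pi(\tau-B_\pi)\log(B_\pi/\tau)\le0.\tag{10}$$
The trajectory is therefore bounded, and it converges to a critical point $\theta_*$.

No $B_e$ tends to zero. If one did, all paths through $e$ would eventually have $B_\pi<\tau$, and (9) would make $B_e$ increase from then on. So all coordinates of $\theta_*$ are positive. The right side of (10) vanishes at $\theta_*$, which forces $B_\pi=\tau$ for every $\pi$. That is, $f=f_*$.

**The limit is a local minimum in the full space.** The $w_{1i}$ and the $w_{2i}$ span $\mathbb R^h$. Hence $\Gamma_1^\pm$ and $\Gamma_2^\pm$ are positive definite at $\theta_*$, and uniformly so nearby.

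Let $\Pi_l$ denote $\Pi$ acting in the variable $x_l$. It fixes $f_*$. So near $\theta_*$, for $l=1,2$,
$$\|f-f_*\|^2\ge\|f-\Pi_lf\|^2=\big|(\Gamma_l^+)^{1/2}(W_l-\Pi W_l)(\Gamma_l^-)^{1/2}\big|^2\ge\Delta_l^2/C .$$
By (8), $|J|\le C'\Delta_3\|f-f_*\|^2$. Since $\Delta_3$ vanishes at $\theta_*$, (7) gives
$$L\ge L_*+\frac{1-\delta}4\|f-f_*\|^2$$
on a neighborhood of $\theta_*$. Thus $\theta_*$ is a local minimum, and every nearby point with the same loss has $f=f_*$.

By Lemma B.1(ii), every sequence $\varepsilon\to0$ has a subsequence along which training converges with limiting gain exactly $f_*$. So this holds for all small $\varepsilon$. Finally, $|\Phi_\chi|=1$ everywhere and $\Phi_\chi=1$ on the withheld routes. Hence $\theta_0$ is trapped. ∎

## Appendix D. Winning probabilities

Let $\zeta$ be a chi-square variable with $h$ degrees of freedom, divided by $h$. Put $\Lambda(\lambda)=\log\mathbb E\zeta^\lambda$ and $\gamma=-\mathbb E\log\zeta=-\Lambda'(0)$. In terms of the digamma function $\psi$,
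$$\Lambda'(\lambda)=\psi(h/2+\lambda)-\log(h/2),\qquad \Lambda''(\lambda)=\sum_{j\ge0}(h/2+\lambda+j)^{-2}.$$
Thus $\Lambda''$ is positive, decreasing and at most $6/h$ for $\lambda\ge0$. The standard relations $\psi(y+1)=\psi(y)+1/y$ and $0<\log y-\psi(y)\le\frac1{2y}+\frac1{12y^2}$ give
$$\Lambda'(1)-\Lambda'(0)=\frac2h,\qquad 0<\gamma\le\frac1h\Big(1+\frac1{3h}\Big).\tag{11}$$

By rotation invariance, a scalar-valued product of standard Gaussian matrices is distributed as a standard normal variable times independent chi variables. There is one chi variable per hidden layer, with degrees of freedom equal to the width of that layer. For the shared chain and for each rival, the initial matrix product therefore has the law of
$$g\,h^{(k-3)/2}e^{\Sigma/2}.\tag{12}$$
Here $\Sigma$ is a sum of $k-3$ independent copies of $\log\zeta$. The independent factor $g$ is a standard normal times two chi variables, with $h$ degrees of freedom for the shared chain and $h^2$ for a rival. Define the reference time
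$$T_0=h^{-k/2}e^{\gamma k/2}.$$

### D.1 Proof of Theorem 3

By (3), $T_R$ is the smallest finishing time of a rival. Propositions 1 and 2 therefore give the dichotomy, with success almost surely equivalent to the shared chain finishing first. The $q$ finishing times are independent and have positive densities, so both outcomes have positive probability.

Now fix $h$ and $q$. By (12) and the central limit theorem, $k^{-1/2}\log(T_0|P|)$ at initialization tends in law to $\mathcal N(0,\Lambda''(0)/4)$ for each chain $P$ in (3). By Lemma A.2, so does $k^{-1/2}\log(T_P/T_0)$. These $q$ variables are independent and have the same continuous limit law. Each is therefore the smallest with probability tending to $1/q$. ∎

### D.2 Proof of Theorem 4

Put $\kappa=k/h$. By assumption, $\kappa\to\infty$, eventually $h\le k$, and every fixed power of $k$ is $e^{o(\kappa)}$. In both parts, eventually $\delta\le1/2$.

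For the shared chain, (12) shows that the initial value of $\log|P|$ has mean $-\log T_0+O(\log k)$ and variance $O(\kappa)$. Chebyshev's inequality and Lemma A.2 give
$$\kappa^{-1}\log(T_{\rm sh}/T_0)\to0\quad\text{in probability}.\tag{13}$$
This holds uniformly over $M$ and the curriculum.

**Part (a).** If $\delta=0$, then $R=0$ and Proposition 1 applies almost surely. Suppose $\delta>0$.

The entries of $W_l(x)$ at $\theta_0$ have variance $M$, so $\mathbb E[f(x)f(x')]=M^kh^{k-1}1_{x=x'}$. Since $R=\langle\Upsilon,f\rangle$,
$$\mathbb ER^2=h^{k-1}\|\Upsilon\|^2\le\delta h^k .$$
The left side is also the sum of the squared coefficients of $R$ in orthonormal coordinates.

Perturb each block of $Y$ by at most $1/k$, and expand $R$ by multilinearity. A term containing $j$ perturbations is a $j$-linear form in them, with random coefficients. The expected sum of the squares of these coefficients is again $\mathbb ER^2$. By Cauchy–Schwarz, the supremum of the term's modulus has expectation at most $k^{-j}\sqrt{\delta h^k}$. Summing over the terms,
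$$\mathbb E\sup_{|Y'-Y|\le1/k}|R(Y')|\le(1+1/k)^k\sqrt{\delta h^k}\le3\sqrt{\delta h^k}.$$

By Markov's inequality and Lemma A.1(ii), with probability at least $1-1/k$,
$$T_R\ge\frac{h^{-k/2}\delta^{-1/2}}{6k^3}\ge\frac{T_0\,e^{\eta\kappa/2}}{6k^3}.$$
The second inequality uses (11) and the hypothesis on $\delta$. By (13), $T_{\rm sh}<T_R$ with probability tending to 1. Proposition 1 completes the proof of (a).

**Part (b).** Use the checksum curriculum, with $q$ the least power of two that is at least $e^{(1-\eta)\kappa}$. For large $k$, we have $q\ge\max(h,4)$. Fix $\alpha\in(0,1)$ with
$$\alpha^2<1-\eta<\alpha .$$
By (11) and the concavity of $\Lambda'$, there is $\lambda\in(0,\alpha]$ with $\Lambda'(\lambda)=-\gamma+2\alpha/h$. Since $\Lambda''$ is decreasing,
$$I:=\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\int_0^\lambda y\Lambda''(y)\,dy\le\frac\lambda2\int_0^\lambda\Lambda''(y)\,dy\le\frac{\alpha^2}h .$$

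Put $n=k-3$, and tilt the law of $\Sigma$ by the density $e^{\lambda\Sigma-n\Lambda(\lambda)}$. Under the tilted law, $\Sigma$ has mean $n\Lambda'(\lambda)$ and variance at most $6\kappa$. So the event $|\Sigma-n\Lambda'(\lambda)|\le4\sqrt\kappa$ has tilted probability at least $1/2$. Its probability under the original law is at least $\frac12e^{-nI-4\sqrt\kappa}$.

Independently, $g\le-1$ with probability bounded below by a positive absolute constant. By (12), each rival therefore starts with
$$-Z_k^\chi\cdots Z_1^\chi\ge T_0^{-1}e^{\alpha\kappa-o(\kappa)}\tag{14}$$
with probability at least $e^{-\alpha^2\kappa-o(\kappa)}$. There are $q-1$ independent rivals, and $\alpha^2<1-\eta$. So some rival satisfies (14) with probability tending to 1.

Each rival has at most $kh^4$ coordinates, so $\mathbb E e^{|Z^\chi|^2/4}\le2^{kh^4/2}$. Hence $\Pr(|Z^\chi|^2>10kh^4)\le e^{-2k}$. Since $q\le2e^k$, all rivals satisfy $|Z^\chi|^2\le10kh^4$ with probability tending to 1.

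The coefficient of a rival in (3) is $-1/(hq)$. By Lemma A.1(i), a rival satisfying (14) and this norm bound finishes by time
$$10kh^5q\;T_0\,e^{-\alpha\kappa+o(\kappa)}=T_0\,e^{-(\alpha-(1-\eta))\kappa+o(\kappa)}.$$
Since $\alpha>1-\eta$, (13) shows that this precedes $T_{\rm sh}$ with probability tending to 1. The first chain to finish is then a rival, and Proposition 2 shows that $\theta_0$ is trapped. ∎
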